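# How Many Regions Can q Measurements Create? An Approximate Representer Theorem for Isotropic TV^α Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nonconvex nonsmooth regularization is meant to produce segmented images. For the isotropic model, the existing theory bounds the height of the edges but does not count the regions. We count them for the potential $t^\alpha$, $0<\alpha<1$, applied to the Euclidean norm of the forward-difference gradient on a square grid. If the observation operator has rank $q$, every nonconstant local minimizer has at most $3q$ connected, nearly constant regions such that each edge pixel lies inside one of them or within distance $R$ of two of them. The exceptions are at most $Rq$ pixels and a set carrying at most a prescribed fraction $\varepsilon$ of the regularization energy. The constant $R$ is not explicit, but depends only on $\alpha$ and $\varepsilon$. For other smooth increasing potentials with negative curvature, we obtain exactly constant regions, given a lower bound on the edge heights and an upper bound on the gray range. Some restriction is necessary there: for the Lipschitz potentials $at/(1+at)$ and $\log(1+at)$, almost every picture, once framed and rescaled, is a strict local minimizer for two suitable measurements.

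**Index Terms**—Image reconstruction, image restoration, isotropic total variation, Morse index, nonconvex nonsmooth regularization, planar graphs, representer theorem.

## I. INTRODUCTION

In tomography, inpainting and compressed sensing, an image has to be estimated from fewer measurements than it has pixels. Let the image $f$ be indexed by $I=\{1,\dots,n\}^2$, and let the data $g$ be a noisy version of $Hf$, where $H$ is a matrix. Throughout,
$$q=\operatorname{rank}H .$$
A regularized estimate $\hat f$ is a local or global minimizer of
$$J(f)=\Theta(Hf-g)+\beta\Phi(f),\qquad \Phi(f)=\sum_{i\in I}\varphi(\|D_if\|),\qquad\beta>0. \tag{1}$$
Here $\|\cdot\|$ is the Euclidean norm, $\varphi$ is a concave potential function (PF), and
$$D_if=\big(f(i+e_1)-f(i),\ f(i+e_2)-f(i)\big),$$
where a difference that leaves $I$ is set to zero. The usual data term is $\Theta=\|\cdot\|^2$. Our positive results hold for every real-valued $\Theta$.

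### A. From the Height of the Edges to the Number of Regions

For the *anisotropic* model, in which $\varphi$ acts on each difference separately, Nikolova [10] proved under suitable conditions that a nonzero difference of a local minimizer exceeds a threshold. Chen, Ng and Zhang [4] gave explicit thresholds under box constraints. Nikolova, Ng and Tam [11] obtained an alternative of this kind for the isotropic model (1), with a threshold depending on the minimizer. They interpreted it as saying that $\hat f$ is a segmented image whatever $H$ is. Thresholds independent of the data were later studied by Zeng and Wu [12].

Such an alternative is also satisfied by an image in which *every* pixel is an edge. To know that $\hat f$ is segmented, one has to count its regions. So we ask how many regions $q$ measurements can create.

The answer is known for two neighboring models.

- In the anisotropic model with $\varphi''<0$, a dimension count gives at most $q+1$ constant regions. This is the argument behind the sparsity of $\ell_p$ minimizers [5].
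- For total variation (TV) in the continuum, the representer theorems of Boyer et al. [2] and of Bredies and Carioni [3] give some minimizer that combines at most $q$ indicator functions, up to a constant.

Neither argument applies to (1), and we know of no earlier bound for it. The literal analogue is in fact false: for $\varphi(t)=\sqrt t$, seven measurements can produce $n+2$ gray levels (Example 1).

We make two contributions. First, for $\varphi(t)=t^\alpha$, the bound $3q$ holds if one counts nearly constant regions, allows edges of bounded width, and discards an exceptional set of controlled size (Section II). The constants do not depend on $n$, $H$, $g$ or $\beta$. Second, no such unconditional statement holds for the PFs used in the experiments of [11] (Section IV). Section III explains the method and its sources, and Section V lists open points. Proofs are collected in the Appendix.

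## II. STRUCTURE OF THE LOCAL MINIMIZERS OF J

Let $\hat f$ be a nonconstant local minimizer of $J$. Put
$$t_i=\|D_i\hat f\|,\qquad E=\{i\in I:t_i>0\},\qquad T_i=\{i,i+e_1,i+e_2\}\cap I .$$
The elements of $E$ are the *edge pixels*, and $T_i$ is the *stencil* of $i$. We make two assumptions.

**H1:** $\varphi$ is continuous on $[0,\infty)$ with $\varphi(0)=0$, and is $\mathcal C^2$ on $(0,\infty)$ with $\varphi'>0$ and $\varphi''\le0$.

**H2:** For some $\rho\in(0,1]$ and all $i\in E$,
$$-t_i\varphi''(t_i)\ge\rho\,\varphi'(t_i)\quad\text{and}\quad t_i\varphi'(t_i)\ge\rho\,\varphi(t_i).$$

For $\varphi(t)=t^\alpha$, H2 holds for every image, with $\rho=\min\{\alpha,1-\alpha\}$.

The *mass* of a set $A\subset I$ is
$$\mu(A)=\sum_{i\in A\cap E}\mu_i,\qquad \mu_i=t_i\varphi'(t_i).$$
For $\varphi(t)=t^\alpha$, the ratio $\mu(A)/\mu(I)$ is the fraction of $\Phi(\hat f)$ carried by $A$.

Give the length $t_i$ to the lattice edges $\{i,i+e_1\}$ and $\{i,i+e_2\}$. Let $d$ be the resulting shortest-path pseudometric on $I$, a version of the topographic distance of mathematical morphology [9]. Then $|\hat f(x)-\hat f(y)|\le d(x,y)$. A closed ball $B(z,r)$ of $d$ is therefore a connected set of pixels on which $\hat f$ stays within $r$ of $\hat f(z)$. We call it a *plateau of radius $r$*. The ordinary distance between pixels is written $|x-y|_\infty$.

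The minimality of $\hat f$ enters only through the following lemma. Let
$$K=\{v\in\mathbb R^I: D_iv=0\ \text{ for all } i\notin E\}.$$
For $i\in E$, let $\nu_i=D_i\hat f/t_i$, let $\nu_i^\perp$ be a unit vector orthogonal to $\nu_i$, and set
$$F_i(v)=\frac{\langle D_iv,\nu_i^\perp\rangle^2-\rho\langle D_iv,\nu_i\rangle^2}{t_i^2},\qquad G_i(v)=\frac{\|D_iv\|^2}{t_i^2},\qquad Q(v)=\sum_{i\in E}\mu_iF_i(v).$$

**Lemma 1:** Under H1 and H2, $Q$ is not negative definite on any subspace of $K$ of dimension $q+1$. Moreover,
$$F_i(v)\le G_i(v-s\hat f)-\tfrac{\rho}{2}s^2\qquad\text{for all } i\in E,\ v\in\mathbb R^I,\ s\in\mathbb R. \tag{2}$$

The proof is in Appendix A. Our first theorem, proved in Appendix B, provides at most $q$ seed pixels. A typical edge is reached from one of them by a path whose length is comparable to the height of that single edge.

**Theorem 1:** For every $\rho\in(0,1]$ there is $\kappa>0$ with the following property. If $\hat f$ is a nonconstant local minimizer of (1) and H1 and H2 hold, then there is $S\subset I$ with $1\le\#S\le q$ and
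$$\sum_{i\in E}\mu_i\Big(1+\frac{d(i,S)}{t_i}\Big)^{\kappa}\le4\,\mu(I). \tag{3}$$

*Remark 1:* Let $\varphi(t)=t^\alpha$, and suppose that all $t_i$ with $i\ne(n,n)$ lie in an interval $[t,\Lambda t]$ with $t>0$, as in an oblique ramp or a regular texture. Then $d(x,y)\ge t|x-y|_\infty$, and (3) forces $q\ge c(\alpha,\Lambda)\,n^2$.

The main result is proved in Appendix C.

**Theorem 2:** For every $\rho\in(0,1]$ and $\varepsilon\in(0,1/4)$ there is $R=R(\rho,\varepsilon)$ with the following property. Let $\hat f$ be a nonconstant local minimizer of (1), let H1 and H2 hold, and put $\Omega=\max\hat f-\min\hat f$. Then there exist

- a contrast $\gamma\in[\Omega/R,\Omega]$,
- at most $3q$ plateaus of radius $\varepsilon\gamma$,
- sets $X,Y\subset I$ with $\mu(X)\le\varepsilon\mu(I)$ and $\#Y\le Rq$,

such that every $i\in E\setminus(X\cup Y)$ satisfies one of the following:

(a) $T_i$ is contained in one of these plateaus;

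(b) these plateaus contain pixels $x,y$ with $|x-i|_\infty\le R$, $|y-i|_\infty\le R$ and $|\hat f(x)-\hat f(y)|\ge\gamma$.

In case (a) the edge is faint, since $t_i\le3\varepsilon\gamma$. In case (b) it lies in a layer of bounded width between two plateaus whose radius is at most $\varepsilon$ times the contrast $|\hat f(x)-\hat f(y)|$. The theorem is informative when $\#E$ is large compared with $q$.

When the alternative of [11] holds with a given threshold, case (a) disappears and the regions are exactly constant.

**Corollary 1:** Let $\varphi$ satisfy H1 with $\varphi''<0$, and let $\theta,\Omega_0,\varepsilon>0$. There is $R=R(\varphi,\theta,\Omega_0,\varepsilon)$ with the following property. Suppose that a local minimizer $\hat f$ of (1) satisfies $\max\hat f-\min\hat f\le\Omega_0$ and
$$\text{either } t_i=0\ \text{ or }\ t_i\ge\theta,\qquad\forall i\in I .$$
Then there are at most $3q$ connected regions on each of which $\hat f$ is constant, such that all but $\varepsilon\,\#E+Rq$ edge pixels lie within $|\cdot|_\infty$-distance $R$ of two of them with different gray levels.

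The proof is in Appendix D. In particular, once $\#E/q$ is large enough, some constant region has at least $c\,\#E/q$ pixels, with $c=c(\varphi,\theta,\Omega_0)>0$.

## III. METHOD OF PROOF

### A. Comments on Earlier Arguments

In the anisotropic model every term of the Hessian is nonpositive on $K$, so a dimension count suffices. In the isotropic model each $F_i$ also has a positive direction, which rotates the gradient. The representer theorems [2], [3] rely on the coarea formula, which the discrete isotropic TV does not satisfy.

Our starting point is an idea of [11]: the perturbation $v=\hat f$ rotates no gradient, so it sees only the negative curvature of $\varphi$. This gives one negative direction, and we need many.

Counting eigenvalues by test functions with disjoint supports is classical, see Korevaar [8]. Random partitions were used for this purpose on planar graphs by Kelner, Lee, Price and Teng [6]. We use the partition theorem of Klein, Plotkin and Rao [7], in the following form, which follows from [1, Th. 3].

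**(P)** *There is an absolute constant $c_0\ge1$ with the following property. For every finite planar graph with a shortest-path metric and every $\Delta>0$, there is a random partition of the vertices into clusters of diameter at most $\Delta$ such that any given ball of radius $r$ lies in a single cluster with probability at least $1-c_0r/\Delta$.*

It applies to $d$ after the edges of length zero are contracted.

### B. Our Approach

By (2), a perturbation has negative curvature wherever it is locally close to a nonconstant affine function of $\hat f$. For Theorem 1 we take a sinusoid of $\hat f$ on each cluster of (P) and average over all wavelengths.

For Theorem 2 we remove the plateaus of large spatial extent and cut the rest of the image into pieces of bounded size. By Euler's formula, few pieces touch three such plateaus. A piece that touches only one gray level can be rescaled about that level, so these pieces carry little mass as well.

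Each remaining piece lies between two gray levels. An affine function of $\hat f$ can take any two values at these levels. Hence a plateau can be raised while the adjacent pieces follow, with almost no rotation of the gradients. Each plateau that borders enough edges thus gives a negative direction, and Lemma 1 bounds their number.

## IV. LIMITS OF THE RESULT

In this section $\Theta=\|\cdot\|^2$. For an arbitrary image $f$, define $E$ and $K$ as above, and let $\Phi_1=\sum_{i\in E}\varphi(\|D_i\,\cdot\|)$. The next lemma, proved in Appendix E, turns images into minimizers.

**Lemma 2:** Let H1 hold. Suppose that $\nabla\Phi_1(f)=H^Ty$ for some $y$, and that $\nabla^2\Phi_1(f)$ is positive definite on $K\cap\ker H$. Then, for all small $\beta>0$, $f$ is a strict local minimizer of $J$ with $g=Hf+\beta y/2$.

### A. The Exact Number of Regions Is Not Bounded by the Rank

*Example 1:* Let $\varphi(t)=t^\alpha$ with $1/2\le\alpha<1$, and let $n\ge5$. Put $f(i)=1$ if $i_1>i_2$, $f(i)=0$ if $i_1<i_2$, and $f(k,k)=s_k\in(0,1)$. Let $H$ have seven rows: $\nabla\Phi_1(f)^T$ and the evaluations at
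$$(1,1),\ (2,1),\ (1,2),\ (n,1),\ (1,n),\ (n,n).$$

The stencils with $|i_1-i_2|\ge2$ are flat. They connect every off-diagonal pixel other than $(2,1)$ and $(1,2)$ to $(n,1)$ or to $(1,n)$. So every $v\in K\cap\ker H$ is supported on the pixels $(k,k)$ with $1<k<n$. For small such $v$,
$$\Phi_1(f+v)=\text{const}+\sum_{k=2}^{n-1}\psi\big(s_k+v(k,k)\big),$$
where
$$\psi(s)=s^\alpha+(1-s)^\alpha+\big(s^2+(1-s)^2\big)^{\alpha/2}.$$
We have
$$\psi''(1/2)=\alpha\,2^{2-\alpha/2}\big(1-(1-\alpha)2^{1-\alpha/2}\big)>0 .$$
Choose the $s_k$ distinct and close to $1/2$. By Lemma 2, $f$ is a strict local minimizer with $n+2$ gray levels and $q\le7$. The extra regions all lie in the layer between two large ones.

*Remark 2:* The linear dependence on $q$ in Theorem 2 is optimal. Take $q-1$ wide vertical stripes with alternating values $0$ and $1$. Let $H$ consist of $\nabla\Phi_1(f)^T$ and one evaluation per stripe. Then $K\cap\ker H=\{0\}$, so Lemma 2 applies. Each plateau of radius less than $1$ lies in one stripe, so for large $n$ a number of plateaus proportional to $q$ is needed.

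### B. Potentials With Finite Slope and Curvature at Zero

The algorithms of [11] require $\varphi'(0^+)$ and $\varphi''(0^+)$ to be finite. This implies
$$\inf_{t>0}\ \frac{t\,|\varphi''(t)|}{\varphi'(t)}=0. \tag{4}$$
Examples are $at/(1+at)$, $\log(1+at)$, and $t$ itself.

Let $n\ge6$, $I_0=\{3,\dots,n-2\}^2$ and $o=(n-2,n-2)$. A *framed picture* is an image $u$ that vanishes outside $I_0$ and satisfies
$$u(o)\ne0,\qquad u(i+e_1)\ne u(i+e_2)\quad\forall i\in I_0\setminus\{o\}. \tag{5}$$
Condition (5) holds for almost every choice of values on $I_0$.

**Theorem 3:** Let $\varphi$ satisfy H1 and (4), with $\varphi''$ nondecreasing.

i) For every framed picture $u$ there are $s>0$, a matrix $H$ with two rows that does not annihilate the constants, data $g$ and $\beta>0$ such that $su$ is a strict local minimizer of $J$.

ii) For every $\varepsilon\in(0,1/4)$ and every $R$, the conclusion of Theorem 2 fails for some local minimizer with $q=2$.

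The proof is in Appendix F. Together with Theorem 2 it gives a characterization. Consider the PFs satisfying H1 with $\varphi''$ nondecreasing and $\inf_t t\varphi'(t)/\varphi(t)>0$. The conclusion of Theorem 2 holds for all nonconstant local minimizers, with $R$ depending only on $\varphi$ and $\varepsilon$, if and only if (4) fails.

## V. CONCLUDING REMARKS

For isotropic TV$^\alpha$ on a square grid, the rank of $H$ controls the number of regions in the approximate sense of Theorem 2. For $\alpha\ge1/2$ it does not control their exact number. For the Lipschitz PFs above, the control holds for images with a given edge threshold and gray range, and it is lost at low contrast.

Three questions remain. Our proof obtains $R$ by compactness and gives no explicit value. We do not know whether $3q$ can be replaced by $q$. Finally, both (P) and Euler's formula use planarity, so volume images are not covered.

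## APPENDIX

In parts A–D we write $f$ for $\hat f$, and "Lipschitz" refers to $d$. We use the convention $d(x,\varnothing)=\infty$. A function that is Lipschitz on every stencil belongs to $K$. For $i\in E$,
$$G_i(v)\le2M^2\ \text{ if $v$ is $M$-Lipschitz on }T_i,\qquad G_i(v)\le\frac{8M^2}{t_i^2}\ \text{ if }|v|\le M\text{ on }T_i. \tag{6}$$

For $Z\subset I$ and $\lambda>0$, put
$$\chi_Z(x)=\min\big\{1,\ \big(d(x,I\setminus Z)/\lambda-1\big)_+\big\}. \tag{7}$$
This function is $1/\lambda$-Lipschitz. It vanishes within distance $\lambda$ of $I\setminus Z$, and it equals $1$ at $x$ if $B(x,2\lambda)\subset Z$.

### A. Proof of Lemma 1

A subspace of $K$ of dimension $q+1$ contains some $v\ne0$ with $Hv=0$. Along $f+sv$, the data term and the terms with $i\notin E$ are constant. By minimality and H2,
$$0\le\sum_{i\in E}\Big(\frac{\varphi'(t_i)}{t_i}\langle D_iv,\nu_i^\perp\rangle^2+\varphi''(t_i)\langle D_iv,\nu_i\rangle^2\Big)\le Q(v).$$

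For (2), write $D_i(v-sf)/t_i=a\nu_i+b\nu_i^\perp$. Then $F_i(v)=b^2-\rho(s+a)^2$. The claim follows from $(s+a)^2\ge s^2/2-a^2$ and $\rho\le1$. ∎

### B. Proof of Theorem 1

*1) Choice of the seeds.* Call $U\subset I$ *unstable* if some $v\in K$ vanishing outside $U$ satisfies
$$Q_U(v):=\sum_{i\in E,\ T_i\subset U}\mu_iF_i(v)+3\sum_{i\in E,\ T_i\not\subset U}\mu_iG_i(v)<0 .$$
Let $v_1,\dots,v_m$ vanish outside pairwise disjoint sets $U_1,\dots,U_m$. Since $F_i\le G_i$ and a stencil meets at most three of these sets,
$$Q\Big(\sum_jc_jv_j\Big)\le\sum_jc_j^2\,Q_{U_j}(v_j).$$
By Lemma 1, a family of pairwise disjoint unstable sets has at most $q$ members. The set $I$ is unstable, as $v=f$ shows.

Repeatedly select an unstable set of least diameter among those disjoint from the sets already selected, until none is left. Let $S$ contain one pixel from each selected set. Then $1\le\#S\le q$.

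Any unstable $U$ meets a selected set, and the first one it meets has diameter at most $\operatorname{diam}U$. Hence
$$U\text{ unstable}\ \Longrightarrow\ d(U,S)\le\operatorname{diam}U. \tag{8}$$
Put $\ell_i=d(i,S)+t_i$, so that $d(\cdot,S)\le\ell_i$ on $T_i$.

*2) One wavelength.* Let $\kappa\in(0,1]$ and $\lambda>0$. Let $\Lambda\ge2$ be a large constant depending only on $\rho$. Take the partition (P) with $\Delta=\Lambda\lambda$, and an independent phase $\vartheta$ uniform on $[0,2\pi]$. For each cluster $Z$ with $d(Z,S)>\Delta$, put
$$v_Z=\lambda\,\chi_Z\cos(f/\lambda+\vartheta).$$
This function is $2$-Lipschitz, is bounded by $\lambda$, and vanishes outside $Z$. By (8), $Q_Z(v_Z)\ge0$. Therefore
$$0\le\mathbb E\sum_Zd(Z,S)^\kappa Q_Z(v_Z)=\sum_{i\in E}\mu_i\Gamma_i(\lambda), \tag{9}$$
where $\Gamma_i(\lambda)$ is the expected coefficient of $\mu_i$.

At most three clusters meet $T_i$, and each of them has $d(Z,S)\le\ell_i$. By (6),
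$$\Gamma_i(\lambda)\le72\,\ell_i^\kappa\min\{1,\lambda^2/t_i^2\},\qquad \Gamma_i(\lambda)=0\ \text{ if }\lambda\ge\ell_i/\Lambda. \tag{10}$$
The first bound also holds before taking expectations.

Suppose now that $\Lambda t_i\le\lambda\le\ell_i/(4\Lambda)$. With probability at least $1-3c_0/\Lambda$, the ball $B(i,3\lambda)$ lies in one cluster $Z$. In that event $\chi_Z=1$ on $T_i$, and
$$d(Z,S)\ge\ell_i-t_i-\Delta\ge\ell_i/2>\Delta .$$
With $s=-\sin(f(i)/\lambda+\vartheta)$, Taylor's formula gives $G_i(v_Z-sf)\le t_i^2/(4\lambda^2)$. By (2), the mean of $F_i(v_Z)$ over $\vartheta$ is at most $1/(4\Lambda^2)-\rho/4\le-\rho/8$. So, for $\Lambda$ large enough and $\lambda$ in this range,
$$\Gamma_i(\lambda)\le\ell_i^\kappa\Big[-\Big(1-\frac{3c_0}{\Lambda}\Big)\frac{\rho}{16}+\frac{216\,c_0}{\Lambda}\Big]\le-\frac{\rho}{32}\,\ell_i^\kappa. \tag{11}$$

*3) All wavelengths.* In (9), replace $\Gamma_i$ by the bound (11) where it applies, and by (10) elsewhere. Integrate against $\lambda^{-1-\kappa}d\lambda$, substitute $\lambda=t_iu$, and put $w_i=\ell_i/t_i$. This gives
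$$0\le\sum_{i\in E}\mu_iw_i^\kappa\Big(C_1-\frac{\rho}{32}\int_\Lambda^{\max\{\Lambda,\,w_i/(4\Lambda)\}}u^{-1-\kappa}\,du\Big),$$
where $C_1=72(1+\log\Lambda+\log4)$.

Choose $w_0$ with $\frac{\rho}{32}\log\frac{w_0}{4\Lambda^2}=4C_1$, and then $\kappa$ with $w_0^\kappa=2$. The bracket is at most $-C_1$ if $w_i\ge w_0$, and at most $C_1$ otherwise. Hence
$$\sum_{w_i\ge w_0}\mu_iw_i^\kappa\le\sum_{w_i<w_0}\mu_iw_i^\kappa\le2\mu(I),$$
and (3) follows. ∎

### C. Proof of Theorem 2

*1) Reduction.* Suppose that the theorem fails for some $\rho$ and $\varepsilon$. For each integer $k$, take a local minimizer for which the conclusion fails with $R=k$. We suppress the dependence on $k$, and we keep $S$ and $\ell_i$ from Appendix B.

Lemma 1, inequality (3) and the desired conclusion are unaffected if $f$ (together with the $t_i$ and $d$) or the family $(\mu_i)$ is multiplied by a positive constant. Let $\bar t=\max t_i\le\sqrt2\,\Omega$. By H1 and H2,
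$$t_i\varphi'(\bar t)\le\mu_i\le\varphi(\bar t)\le\bar t\varphi'(\bar t)/\rho .$$
Dividing $f$ by $\Omega$ and the $\mu_i$ by $\Omega\varphi'(\bar t)$, we may assume that
$$\Omega=1,\qquad t_i\le\mu_i\le\sqrt2/\rho\quad(i\in E). \tag{12}$$
Write $\pi(A)=\mu(A)/\mu(I)$. By (3), for $\tau,a>0$,
$$\pi\{t_i\le\tau,\ \ell_i\ge a\}\le4(\tau/a)^\kappa. \tag{13}$$

Suppose first that $\mu(I)\le Mq$ along a subsequence. Fix $\tau$ with $4(\tau/\varepsilon)^\kappa\le\varepsilon$. Take $\gamma=1$, the plateaus $B(z,\varepsilon)$ for $z\in S$, and
$$X=\{t_i\le\tau,\ \ell_i\ge\varepsilon\},\qquad Y=\{t_i>\tau\}.$$
Then $\pi(X)\le\varepsilon$ and $\#Y\le Mq/\tau$, and all other edge pixels satisfy (a). This is a contradiction for large $k$. Hence
$$q/\mu(I)\to0. \tag{14}$$

For rational $\sigma\in(0,1)$ and integer $r\ge1$, let
$$A_r=\{x\in I:\ d(x,y)\le\sigma\text{ for some }y\text{ with }|x-y|_\infty\ge r\}.$$
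These sets decrease with $r$. Pass to a subsequence along which the following countably many quantities converge:

- $\pi\{\ell_i\ge b\}$, for every rational $b>0$;
- $\pi\{i:i+e\in A_r\}$, for all $\sigma$, $r$ and $e\in\{0,e_1,e_2\}$.

Put
$$\omega(\tau)=\sup_{b>0}\ \limsup_{k\to\infty}\ \pi\{t_i\le\tau,\ \ell_i\ge b\}.$$
The function $p(b)=\lim_k\pi\{\ell_i\ge b\}$ is monotone and bounded. By (13), $\omega(\tau)\le p(0^+)-p(a)+4(\tau/a)^\kappa$ for every rational $a>0$. Consequently
$$\omega(\tau)\to0\quad\text{as }\tau\to0. \tag{15}$$

*2) Cores and pieces.* Fix $\sigma$. The limits of $\pi\{i:i+e\in A_r\}$ are monotone and bounded in $r$. So there is $r$ such that, for every $r'>r$ and all large $k$,
$$\pi\{i:\ T_i\text{ meets }A_r\setminus A_{r'}\}\le\sigma^3/3. \tag{16}$$

Fix an integer $L\ge12r/\sigma^3$. Let $W$ be the union of the rows and columns whose index is congruent to $j$ modulo $L$. A given stencil is at $|\cdot|_\infty$-distance less than $r$ from $W$ for at most $4r$ residues $j$. So, for each $k$, we can choose $j$ such that
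$$\pi\{i:\ T_i\text{ is at $|\cdot|_\infty$-distance less than $r$ from }W\}\le\sigma^3/3. \tag{17}$$

Let $r'>r$ be fixed below, and let $N$ be a maximal subset of $A_{r'}$ whose points have mutual $d$-distances greater than $4\sigma$. We claim that
$$\#N\le1+\frac{4\mu(I)}{\sigma r'}. \tag{18}$$

Assume $\#N\ge2$, and let $a\in N$ and $s\in[\sigma,2\sigma]$. The ball $B(a,s)$ contains a path meeting more than $r'$ parallel lines of the grid, that is, rows or columns. So does its complement, which contains $B(a',\sigma)$ for any other $a'\in N$.

Suppose that fewer than $r'$ lattice edges leave $B(a,s)$. Then fewer than $r'$ lines meet both the ball and its complement, so each of these two sets contains a whole line. The two lines are disjoint, hence parallel. All $n>r'$ perpendicular lines then meet both sets, a contradiction. Thus at least $r'$ lattice edges leave $B(a,s)$.

Integrating over $s$, the absolute differences of $(2\sigma-d(\cdot,a))_+$ along the lattice edges sum to at least $\sigma r'$. For $a\in N$ these functions are $1$-Lipschitz and have disjoint supports. Hence $\sigma r'\,\#N\le4\sum_it_i\le4\mu(I)$, which proves (18).

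Let $V=\{x:d(x,N\cup S)\le4\sigma\}$, so that $A_{r'}\subset V$. A shortest-path forest rooted at $N\cup S$ splits $V$ into disjoint connected sets, called *cores*. Each core lies within distance $4\sigma$ of its root.

Call a pixel *free* if it is not in $V\cup W$. Link $i$ and $i'$ when $T_i\cap T_{i'}$ contains a free pixel, and call the resulting connected components of $I$ *pieces*. For a piece $P$, put $T_P=\bigcup_{i\in P}T_i$. A chain of free pixels cannot cross $W$, so $T_P$ has $|\cdot|_\infty$-diameter at most $L$. By (12),
$$\mu(P)\le\sqrt2\,(L+1)^2/\rho. \tag{19}$$
A piece $P$ *touches* a core if $T_P$ meets it. It is *regular* if it touches at most two cores.

Add to the lattice one vertex for each stencil, drawn at $i+(\frac14,\frac14)$ and joined to the pixels of $T_i$. This graph is planar. Contract each core. For each piece $P$, contract its stencil vertices together with the free pixels of $T_P$. The contracted sets are connected and disjoint, so the touching relation is a planar bipartite graph.

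A simple planar bipartite graph has at most twice as many edges as vertices. Hence the number of irregular pieces is at most twice the number of cores. By (14), (18) and (19), we can fix $r'$ so that, for large $k$,
$$\pi(\text{union of the irregular pieces})\le\sigma^3/3. \tag{20}$$

Put $\zeta=\min\{1,d(\cdot,W)/\sigma\}$. Call $i$ *spoiled* if its piece is irregular, or if $T_i$ contains a pixel $x\notin V$ with $\zeta(x)<1$. Such an $x$ is either at $|\cdot|_\infty$-distance less than $r$ from $W$, or belongs to $A_r\setminus A_{r'}$. By (16), (17) and (20), for large $k$,
$$\pi\{\text{spoiled}\}\le\sigma^3. \tag{21}$$

Call $i\in E$ *live* if $\ell_i>4\sigma$. If $i\in E$ is not live, then $T_i\subset B(z,4\sigma)\subset V$ for some $z\in S$.

From now on, all other parameters are fixed first, then $k\to\infty$, and then $\sigma\to0$. We write
$$\pi^*=\limsup_{\sigma\to0}\ \limsup_{k\to\infty}\ \pi .$$
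In particular, $\pi^*\{i\text{ live},\ t_i\le\tau\}\le\omega(\tau)$.

Let $w$ be a function on $T_P$ that vanishes on $T_P\cap V$. Define $[w]_P$ to be $\zeta w$ on the free pixels of $T_P$ and zero on the rest of $I$. On a stencil $T_i$ we then have
$$[w]_P=\begin{cases}0,& i\notin P,\\ \zeta w,& i\in P,\\ w,& i\in P\text{ not spoiled.}\end{cases} \tag{22}$$

For a regular piece $P$, let $a_P$ and $b_P$ be the roots of the cores it touches. Take $a_P=b_P$ if it touches fewer than two cores, choosing any pixel if it touches none. The *contrast* of $P$ is $\gamma_P=|f(a_P)-f(b_P)|$.

We shall use the shrinkage $\operatorname{sh}_h(u)=\operatorname{sign}(u)(|u|-h)_+$. It is $1$-Lipschitz and satisfies $|\operatorname{sh}_h(u)-u|\le h$.

*3) Pieces of low contrast carry little mass.* For $\gamma>0$, let $M_\gamma$ be the set of live pixels in regular pieces with $\gamma_P\le\gamma$. We show that
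$$\pi^*(M_\gamma)\le\omega_1(\gamma):=(1+8/\rho)\,\omega\big(12\gamma/\sqrt\rho\big). \tag{23}$$

Let $4\sigma\le\gamma$ and $\tau=12\gamma/\sqrt\rho$. For such a piece, $|f-f(a_P)|\le2\gamma$ on $T_P\cap V$. So
$$v_P=\big[\operatorname{sh}_{2\gamma}(f-f(a_P))\big]_P$$
is well defined and belongs to $K$. For $i\in P\cap E$, (2), (6) and (22) give the following bounds.

- If $i$ is not spoiled and $t_i>\tau$, then $F_i(v_P)\le32\gamma^2/\tau^2-\rho/2\le-\rho/4$.
- If $i$ is not spoiled and $t_i\le\tau$, then $F_i(v_P)\le2$, and $F_i(v_P)=0$ unless $i$ is live.
- If $i$ is spoiled, then $F_i(v_P)\le8/\sigma^2$.

By (22), $Q(\sum c_Pv_P)=\sum c_P^2Q(v_P)$. By Lemma 1, $Q(v_P)<0$ for at most $q$ pieces. By (14) and (19), the relative mass of those pieces tends to zero as $k\to\infty$.

Sum the inequalities $Q(v_P)\ge0$ over the other pieces and use (21). This gives $\frac\rho4\,\pi^*(M_\gamma\cap\{t_i>\tau\})\le2\omega(\tau)$. Adding the live pixels with $t_i\le\tau$ yields (23).

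*4) Raising one cluster.* By (15), fix $\gamma\in(0,1/2]$ with $\omega_1(2\gamma)\le\varepsilon/5$. Put
$$\Delta=\varepsilon\gamma/2,\qquad\lambda=\varepsilon\Delta/(20c_0).$$
Let $\gamma'\in(0,\lambda]$ and $\tau>0$ be fixed below, and let $4\sigma\le\min\{\lambda,\tau\}$.

Apply (P) with this $\Delta$. Call a regular piece *good* if $\gamma_P>2\gamma$ and each of the balls $B(a_P,2\lambda)$ and $B(b_P,2\lambda)$ lies in a single cluster. A regular piece with $\gamma_P>2\gamma$ fails to be good with probability at most $\varepsilon/5$. Fix a partition for which these failures have relative mass at most $\varepsilon/5$.

A good piece *joins* the cluster $Z\ni a_P$ to the cluster $Z'\ni b_P$. These clusters are distinct because $\gamma_P>\Delta$. They contain the two cores touched by $P$, and $\chi_Z(a_P)=\chi_{Z'}(b_P)=1$.

Call a regular piece *active* if $\gamma_P>\gamma'$. Good pieces are active. For an active $P$ and a cluster $Z$ disjoint from $S$, put
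$$s_{Z,P}=\frac{\chi_Z(a_P)-\chi_Z(b_P)}{f(a_P)-f(b_P)},\qquad u_{Z,P}=\chi_Z(b_P)+s_{Z,P}\big(f-f(b_P)\big).$$
The function $u_{Z,P}-\chi_Z$ is $2/\gamma'$-Lipschitz, is bounded by $2/\gamma'$, and vanishes at $a_P$ and $b_P$. On $T_P\cap V$ it is therefore bounded by $h=8\sigma/\gamma'$. Define
$$v_Z=\chi_Z+\sum_{P\text{ active}}\big[\operatorname{sh}_h(u_{Z,P}-\chi_Z)\big]_P\ \in K .$$

Let $i\in E$ lie in the piece $P$. Write $Z\sim i$ if $Z$ meets $T_i$, or if $P$ is active and $Z$ contains $a_P$ or $b_P$. There are at most five such clusters. For all others, $v_Z=0$ on $T_i$, and $s_{Z,P}=0$ if $P$ is active.

We distinguish five cases. In the last four, $i$ is live.

| Case | Behavior of $v_Z$ on $T_i$ | $\eta_i$ |
|---|---|---|
| 1. $i$ not live | zero | $0$ |
| 2. $i$ spoiled | $5/(\gamma'\sigma)$-Lipschitz | $50/(\gamma'\sigma)^2$ |
| 3. not spoiled, $P$ not active | equal to $\chi_Z$ | $2/\lambda^2$ |
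| 4. not spoiled, $P$ active, $t_i\le\tau$ | $3/\gamma'$-Lipschitz | $18/\gamma'^2$ |
| 5. not spoiled, $P$ active, $t_i>\tau$ | within $h$ of $u_{Z,P}$ | $8h^2/\tau^2$ |

In case 1 we used that $T_i$ has no free pixel and that $\chi_Z$ vanishes within distance $\lambda$ of $S$. By (6), $G_i(v_Z)\le\eta_i$ in cases 1–4, and $G_i(v_Z-s_{Z,P}f)\le\eta_i$ in case 5. By (21) and (23),
$$\limsup_{\sigma\to0}\ \limsup_{k\to\infty}\ \frac{\sum_{i\in E}\mu_i\eta_i}{\mu(I)}\le\frac{2\,\omega_1(\gamma')}{\lambda^2}+\frac{18\,\omega(\tau)}{\gamma'^2}. \tag{24}$$
Using (15), choose first $\gamma'$ and then $\tau$ so that the right side is at most $\rho\varepsilon/500$ and $\omega(\tau)\le\varepsilon/5$.

*5) Counting the clusters.* Let $m_{ZZ'}$ be the mass of the case 5 pixels in good pieces joining $Z$ and $Z'$. Put
$$m_Z=\sum_{Z'}m_{ZZ'},\qquad \eta_Z=5\sum_{i:\,Z\sim i}\mu_i\eta_i .$$
Then $\sum_Z\eta_Z\le25\sum_i\mu_i\eta_i$.

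Let $v=\sum_Zc_Zv_Z$, with $c_Z=0$ for the clusters that meet $S$. Apply (2) with $s=\sum_Zc_Zs_{Z,P}$ in case 5, and with $s=0$ otherwise. For a good piece joining $Z$ and $Z'$,
$$s^2=(c_Z-c_{Z'})^2/\gamma_P^2\ge(c_Z-c_{Z'})^2 .$$
The Cauchy–Schwarz inequality then gives
$$Q(v)\le\sum_Z\eta_Zc_Z^2-\frac\rho2\sum_{\{Z,Z'\}}m_{ZZ'}(c_Z-c_{Z'})^2. \tag{25}$$

Color all clusters with two colors so as to maximize the total weight $m_{ZZ'}$ of the bicolored pairs. Each $Z$ then sends at least half of $m_Z$ to the other color, since otherwise recoloring $Z$ would increase this total. If $(c_Z)$ is supported on one color, (25) yields
$$Q(v)\le\sum_Z\big(\eta_Z-\rho\,m_Z/4\big)c_Z^2 .$$
By Lemma 1, each color has at most $q$ clusters that are disjoint from $S$ and satisfy $\rho\,m_Z>4\eta_Z$.

*Retain* these clusters and those that meet $S$. At most $3q$ clusters are retained. The other clusters satisfy
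$$\sum_{Z\text{ not retained}}m_Z\le\frac{100}{\rho}\sum_{i\in E}\mu_i\eta_i. \tag{26}$$

*6) Conclusion.* Choose one pixel in each retained cluster, and take the plateaus of radius $2\Delta=\varepsilon\gamma$ around these pixels. Each retained cluster lies in one of these plateaus, and so does each ball $B(z,4\sigma)$ with $z\in S$.

Let $Y=\varnothing$, and let $X$ consist of the spoiled pixels and the following four sets:

- $M_{2\gamma}$;
- the regular pieces with $\gamma_P>2\gamma$ that are not good;
- the live pixels with $t_i\le\tau$;
- the pixels counted in $m_Z$ for some cluster $Z$ that is not retained.

Each of the four has $\pi^*\le\varepsilon/5$, the last one by (24) and (26). With (21), $\pi^*(X)\le4\varepsilon/5$. So we can fix $\sigma\le\gamma/8$, and with it $L$, such that $\pi(X)\le\varepsilon$ for all large $k$.

Let $i\in E\setminus X$. If $i$ is not live, (a) holds. Otherwise $i$ is a case 5 pixel of a good piece $P$ that joins two retained clusters. Take $x,y\in T_P$ in the two cores touched by $P$. They belong to the plateaus and lie within $|\cdot|_\infty$-distance $L$ of $i$. Moreover,
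$$|f(x)-f(y)|\ge2\gamma-8\sigma\ge\gamma .$$
So (b) holds.

Neither $L$ nor $\gamma$ depends on $k$. The conclusion of the theorem therefore holds with $R=k$ for all large $k$ in our subsequence, which is a contradiction. ∎

### D. Proof of Corollary 1

We may assume that $f$ is not constant. The nonzero $t_i$ lie in the compact interval $[\theta,\sqrt2\,\Omega_0]$. So H2 holds, and $\mu_i/\mu_j\le C$ for $i,j\in E$, with $\rho$ and $C$ depending only on $\varphi$, $\theta$ and $\Omega_0$.

Apply Theorem 2 with some $\varepsilon'<\min\{1/4,\ \varepsilon/C,\ \theta/\Omega_0\}$. Then $\#(X\cap E)\le\varepsilon\,\#E$. A plateau of radius less than $\theta$ is connected by edges of length zero, so $f$ is constant on it. Hence no edge pixel satisfies (a), and (b) gives the claim. ∎

### E. Proof of Lemma 2

We use twice the following standard fact. If a quadratic form $A$ is positive definite on the kernel of a positive semidefinite form $A'$, then $A+MA'$ is positive definite for all large $M$.

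The function $J_1=\|H\cdot-g\|^2+\beta\Phi_1$ is $\mathcal C^2$ near $f$, and $\nabla J_1(f)=0$. For small $\beta$, its Hessian at $f$ is positive definite on $K$. For large $M$, the function
$$J_2=J_1+M\sum_{i\notin E}\|D_i\,\cdot\|^2$$
therefore has a strict local minimum at $f$.

By concavity, $\varphi(t)\ge\varphi(1)t\ge Mt^2$ for small $t$. So $J\ge J_2$ near $f$, with equality at $f$. ∎

### F. Proof of Theorem 3

i) Rescale $u$ so that its nonzero gradient norms lie in some interval $[1,\Lambda]$, and define $E$, $K$ and $\nu_i$ from $u$. By (4), choose $s_k>0$ with
$$\rho_k=s_k|\varphi''(s_k)|/\varphi'(s_k)\to0,$$
and put $\psi_k(t)=\varphi(s_kt)/(s_k\varphi'(s_k))$. Then $\psi_k'(1)=1$. Since $\varphi''$ is nonpositive and nondecreasing, $|\psi_k''|\le\rho_k$ on $[1,\Lambda]$.

Let $h_k$ and $Q_k$ be the gradient and the Hessian form of $\sum_{i\in E}\psi_k(\|D_i\cdot\|)$ at $u$. They are positive multiples of those of $\Phi_1$ at $s_ku$. They converge to $h$ and $Q_\infty$, where
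$$\langle h,v\rangle=\sum_{i\in E}\langle D_iv,\nu_i\rangle,\qquad Q_\infty(v)=\sum_{i\in E}\frac{\langle D_iv,\nu_i^\perp\rangle^2}{\|D_iu\|}.$$

Let $K_0$ be the space of images vanishing outside $I_0$. We claim that $v\in K_0$ and $Q_\infty(v)=0$ imply $v\in\mathbb Ru$. After subtracting a multiple of $u$, we may assume $v(o)=0$.

Let $i\in I_0\setminus\{o\}$ be such that $v(i+e_1)=v(i+e_2)=0$. Then $D_iv=-v(i)\,(1,1)$ is parallel to $D_iu$. By (5), $D_iu$ is not a multiple of $(1,1)$, so $v(i)=0$. Downward induction on $i_1+i_2$ proves the claim.

Since $\langle h,u\rangle>0$, the form $Q_\infty+\langle h,\cdot\rangle^2$ is positive definite on $K_0$. For large $k$, so is $Q_k+\langle h_k,\cdot\rangle^2$.

Let the two rows of $H$ be $h_k^T$ and the evaluation at the pixel $(1,1)$. Consider the stencils $T_i$ for which $i_1$ or $i_2$ belongs to $\{1,n-1,n\}$. They are flat, and they cover and connect $I\setminus I_0$. Hence $K\cap\ker H\subset K_0\cap h_k^\perp$, and Lemma 2 applies to $s_ku$.

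ii) Take $u(i)=1+\big((i_1+2i_2)\bmod 3\big)$ on $I_0$. This is a framed picture, and its nonzero gradient norms lie in $[1,3\sqrt2]$. In part i), take $k$ so large that $\psi_k'\ge1/2$ on this interval. The masses of any two edge pixels of $s_ku$ then differ by a factor of at most $6\sqrt2$.

Every lattice edge at a pixel of $I_0$ has length at least $s_k$, whereas $\varepsilon\gamma\le3\varepsilon s_k<s_k$. So a plateau that meets $I_0$ is a single pixel. With at most six plateaus, only $O(Rn+R^2)$ pixels satisfy (a) or (b) or belong to $Y$. Their relative mass tends to zero as $n\to\infty$, so the conclusion of Theorem 2 fails for large $n$. ∎
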